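# Sharp Convergence Rates for Copula-Based Methods under Joint Affine Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the Proximal, Feasible, and Penalty methods in the toolbox of Chu, de Oliveira, and van Ackooij solve linear problems with a joint affine chance constraint. We assume an exact oracle, a Slater point, no positively proportional rows, marginal probabilities in $(1/2,1)$, and a sufficiently large penalty parameter. Under Gaussian or Student-$t$ uncertainty in dimension $m\ge2$, every instance has an integer exponent $q\ge2$. If $q=2$, the methods converge linearly. Otherwise, their worst error over feasible starting points has exact order $\nu^{-q/(q-2)}$ after $\nu$ serious steps. For each constraint matrix, we identify the largest possible $q$ and construct an instance attaining it. This value is $2$ under full row rank, but one additional row can raise it to $m$. For the uniform law on an ellipsoid, the worst exponent is $2m$. For general log-concave elliptical laws, the iterates can approach the solution arbitrarily slowly.

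**Keywords:** Joint chance constraints; Convergence rates; Lower bounds; Error bounds; Singular distributions.

## 1 Introduction

This paper concerns the speed of algorithms for the problem

$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p. \tag{P}$$

Here $X\subset\mathbb R^n$ is a polytope, $W\in\mathbb R^{d\times m}$, $p\in(0,1)$, and $\xi$ is a nondegenerate elliptically symmetric random vector. We write $c^*$ for the optimal value and $X^*$ for the solution set, and measure the quality of $x\in X$ by

$$\operatorname{err}(x):=[c^\top x-c^*]_++[p-\varphi(x)]_+ .$$

Chu, de Oliveira, and van Ackooij [5] solve (P) by three methods built on a linearization of the copula of $W\xi$, following [14, 15]. Their guarantees concern the criticality of cluster points and carry no rate. Their framework expressly admits rank-deficient matrices $W$ and several radial laws. We show that these two features decide how far the guarantees can be improved.

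Rates for descent methods follow from Łojasiewicz inequalities or Hölder error bounds [1, 2], also in the presence of nonlinear constraints [3]. The exponent is an input to that theory and must be found separately for each problem class; see [10] for recent examples. For chance constraints, the closest result we know is due to Henrion and Römisch [8]. They prove Hölder stability of solutions with exponent $1/2$, assuming that a negative power of the distribution function is strongly convex. That hypothesis fails wherever a probabilistic inequality is redundant. Singular Gaussian distribution functions have been studied with regard to differentiability [7, 16], but to our knowledge their growth exponents have not been determined.

Our contributions, all under Assumption 1 below, are the following.

- For a class of laws containing the Gaussian and Student-$t$ families, we prove an error bound with an optimal integer exponent $q\ge2$. Uniqueness of the solution and second-order conditions are not required.
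- We show that $q$ determines the worst-case rate of all three methods on each instance.
- For every $W$, we identify the largest $q$ through a combinatorial quantity, the *contact rank*. This also gives a sharp extension of the stability exponent in [8].
- We show that the worst exponent doubles for the uniform law, and that log-concavity alone gives no rate for the iterates.

Table 1 summarizes the rates. The lower bounds hold for every admissible parameter update in the three methods. They are not claims about arbitrary algorithms, and the constants depend on the instance.

*Table 1: Worst-case behavior after $\nu$ serious steps, with an exact oracle and a sufficiently large penalty.*

| Law | Error | Distance to $X^*$ |
|---|---|---|
| Gaussian or Student-$t$, contact rank at most $2$ | linear convergence | linear convergence |
| Gaussian or Student-$t$, contact rank $q\ge3$ | $\Theta(\nu^{-q/(q-2)})$ | $\Theta(\nu^{-1/(q-2)})$ |
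| Uniform on an ellipsoid, worst $W$ | $\Theta(\nu^{-m/(m-1)})$ | $\Theta(\nu^{-1/(2m-2)})$ |
| Positive log-concave elliptical density | $O(\nu^{-1})$, optimal exponent | arbitrarily slow |

Section 2 states the error bounds and Section 3 the convergence rates. Section 4 constructs the slow instances, and Section 5 concludes. The longer proofs are given in the appendices.

## 2 Probability function and error bounds

An affine change of $\xi$ and a rescaling of the inequalities affect neither (P) nor the methods. We therefore take $\xi$ spherically symmetric and the rows $w_j^\top$ of $W$ of unit length. Set

$$y(x):=Hx+h,\qquad K(y):=\{z:Wz\le y\},\qquad F(y):=\mathbb P(\xi\in K(y)).$$

Let $F_j$ and $f_j$ be the distribution function and density of $w_j^\top\xi$, and let $\mathbb B$ be the closed unit ball. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on the instance and the input parameters of the method.

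### 2.1 Regularity assumptions

**Assumption 1.**

*A.1 We have $m\ge2$, and $\varphi(x^s)>p$ for some $x^s\in X$.*

*A.2 The unit vectors $w_1,\dots,w_d$ are distinct.*

*A.3 Either $\xi$ is uniform on $\mathbb B$, or it has density $f(z)=U(\|z\|)^{-(m+\alpha)}$, where $\alpha>0$ and $U:[0,\infty)\to(0,\infty)$ is convex and nondecreasing.*

*A.4 The set $y(X)$ lies in $Y$, where $Y=(0,1)^d$ for the uniform law and $Y=(0,\infty)^d$ otherwise.*

We call the law *peaked* if the second alternative in A.3 holds with $U$ strictly increasing.

**Remark 1.** The Gaussian law is peaked. So is the Student-$t$ law with $\alpha$ degrees of freedom, for which $U(t)\propto(1+t^2/\alpha)^{1/2}$. Every positive log-concave spherical density satisfies A.3. Condition A.4 says that all marginal probabilities lie in $(1/2,1)$. For $p>1/2$, it follows from the marginal constraints and the positivity of the marginal densities imposed in [5].

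### 2.2 Contact rank

**Definition 1.** Consider the sets $S$ of rows of $W$ with the following two properties:

1. some $z_0$ satisfies $w_i^\top z_0>0$ for all $i\in S$;
2. some row outside $S$ is a combination of the rows in $S$ with strictly positive coefficients.

The *contact rank* $\operatorname{cr}(W)$ is the largest rank of such a set, or $0$ if there is none.

This number is at most $m$ and is unaffected by our normalization. It vanishes when $W$ has full row rank. It also vanishes when $W$ stacks $\widetilde W$ and $-\widetilde W$ with $\widetilde W$ of full row rank, because $S$ cannot contain opposite rows. These cases cover the matrices of all benchmarks in [5]. In contrast, bounds on $\xi_1,\dots,\xi_m$ together with a bound on their sum give $\operatorname{cr}(W)=m$. Such rows occur in network reliability [12].

### 2.3 Error bounds

The next two theorems are proved in Appendix B.

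**Theorem 1 (Peaked laws).** *Suppose that Assumption 1 holds and the law is peaked. There is an integer $q$, with $2\le q\le\max\{2,\operatorname{cr}(W)\}$, such that*

$$\operatorname{dist}(x,X^*)\le C\operatorname{err}(x)^{1/q}\qquad\text{for all }x\in X. \tag{1}$$

*If $q\ge3$, then for every small $u>0$ some feasible $x$ satisfies $\operatorname{dist}(x,X^*)\ge u$ and $\operatorname{err}(x)\le Cu^q$.*

We call $q$ the *exponent of the instance*.

**Theorem 2 (Uniform law).** *Suppose that Assumption 1 holds and $\xi$ is uniform on $\mathbb B$. Then (1) holds with $q=2m$.*

## 3 Solution methods

### 3.1 The three structured methods

We recall the methods from [5]. Put $G:=p-\varphi$. At the stability center $\hat x^\nu$, they use the model

$$M_\nu(x)=G(\hat x^\nu)-\sum_{j=1}^d v_j^\nu\big[F_j(y_j(x))-F_j(y_j(\hat x^\nu))\big],$$

where $v^\nu\in[0,1]^d$ is any vector for which $\nabla M_\nu(\hat x^\nu)=\nabla G(\hat x^\nu)$. With $s:=x-\hat x^\nu$, the master problems over $X$ and the acceptance tests are as follows.

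- **Proximal.** Minimize $\max\{c^\top s-\rho[G(\hat x^\nu)]_+,\,M_\nu(x)\}+\frac\mu2\|s\|^2$. Accept if
$$\max\{c^\top s-\rho[G(\hat x^\nu)]_+,\,G(x)\}\le[G(\hat x^\nu)]_+-\tfrac\gamma2\|s\|^2 .$$
- **Feasible.** Start from a feasible point. Minimize $c^\top x+\frac\delta2\|s\|^2$ subject to $M_\nu(x)+\frac\mu2\|s\|^2\le0$. Accept if $G(x)\le0$.
- **Penalty.** Minimize $c^\top x+r[M_\nu(x)]_++\frac{r\mu}2\|s\|^2$. Accept if $c^\top x+r[G(x)]_+$ decreases by at least $\frac\gamma2\|s\|^2$.

The trial point is a stationary point of the master problem whose value is no worse than that of the center. For the Feasible method, stationarity is meant in the Fritz John sense. A rejection multiplies $\mu$ by $\beta>1$. An acceptance, or *serious step*, moves the center and resets $\mu$ to any value in $(0,\mu_{\max}]$. The input parameters are $\gamma,\delta,r,\mu_0,\mu_{\max}>0$, $\beta>1$, and $\rho\ge0$.

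A *run* is any sequence of centers compatible with these rules, with exact evaluations and zero stopping tolerance. If a method stops, we repeat its last center and regard each repetition as a serious step with $s=0$. For the Penalty method we always assume $r\ge r_0$, where $r_0$ depends only on the instance and is defined in Appendix C.

### 3.2 Convergence rates

The following theorem is proved in Appendix C.

**Theorem 3 (Rates).** *Suppose that Assumption 1 holds, and consider any of the three methods.*

*i) Every run satisfies $\operatorname{err}(\hat x^\nu)=O(1/\nu)$.*

*ii) If (1) holds with $q\ge2$, every run converges to some $x^*\in X^*$. For $q=2$, the error and $\|\hat x^\nu-x^*\|$ decay geometrically. For $q>2$,*

$$\operatorname{err}(\hat x^\nu)=O(\nu^{-q/(q-2)}),\qquad\|\hat x^\nu-x^*\|=O(\nu^{-1/(q-2)}).$$

*The constants are uniform over all runs with a feasible starting point.*

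*iii) Suppose that the law is peaked and the instance has exponent $q\ge3$. For each $\nu\ge1$ there is a feasible starting point from which every run has $\operatorname{err}(\hat x^\nu)\ge\kappa\nu^{-q/(q-2)}$.*

Thus a Gaussian or Student-$t$ instance is either solved at a linear rate or has one of the worst-case rates $\nu^{-3},\nu^{-2},\nu^{-5/3},\dots,\nu^{-m/(m-2)}$.

**Remark 2 (Oracle calls).** Every serious step costs at least one oracle call. If the reset values of $\mu$ are bounded away from zero, it costs a bounded number of calls, so the upper bounds also hold in terms of calls.

In item iii), the starting point depends on $\nu$. We next construct instances on which a single run remains slow forever.

## 4 Slow instances

### 4.1 Common setup

Given $\bar y\in Y$ with $F(\bar y)=p$ and a vector $b\in\mathbb R^d$, consider

$$\min_{(t,u)\in[-\epsilon,\epsilon]^2}\ t\quad\text{s.t.}\quad\mathbb P(W\xi\le\bar y+t\mathbf 1+ub)\ge p. \tag{2}$$

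Assume A.2 and A.3, and take $\epsilon$ so small that A.4 holds and $\partial_t\varphi>0$ on $X$. Then $(\epsilon,0)$ is a Slater point. Define $\pi(u):=p-\varphi(0,u)$ and write $\hat x^\nu=(t_\nu,u_\nu)$.

**Proposition 4 (Slow runs).** *Let $\varrho$ be an increasing $C^1$ function on $[0,\infty)$ with $\varrho(0)=\varrho'(0)=0$. Suppose that $\pi\ge0$ on $[-\epsilon,\epsilon]$ and $0<\pi(u)\le\varrho(u)^2$ on $(0,\epsilon]$. For each method and each choice of input parameters, there is a nonempty open set of feasible starting points from which every run satisfies*

$$0<u_\nu\le\operatorname{dist}(\hat x^\nu,X^*)\ \text{ for all }\nu,\qquad u_\nu\le C\sqrt\nu\,\varrho(4u_\nu)\ \text{ whenever }u_\nu\le u_0/2. \tag{3}$$

The proof is in Appendix D. We call these runs the *slow runs* of the instance. If $\varrho(u)=Cu^{q/2}$ with $q>2$, then (3) gives $u_\nu\ge\kappa\nu^{-1/(q-2)}$ for large $\nu$. If (1) holds with the same $q$, this bound and Theorem 3 yield

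$$\operatorname{dist}(\hat x^\nu,X^*)=\Theta(\nu^{-1/(q-2)}),\qquad\operatorname{err}(\hat x^\nu)=\Theta(\nu^{-q/(q-2)}). \tag{4}$$

### 4.2 Gaussian and Student-$t$ laws

**Theorem 5.** *Fix a peaked law, a level $p\in(1/2,1)$, and a matrix $W$ satisfying A.2 with $q:=\operatorname{cr}(W)\ge3$. Some instance (2) with these data has exponent $q$, and its slow runs satisfy (4).*

*Consequently, for a peaked law, the methods converge linearly on all instances with matrix $W$ satisfying Assumption 1 if and only if $\operatorname{cr}(W)\le2$.*

*Proof.* Take $S$ of rank $q$, a point $z_0$, and a row $j\notin S$ as in Definition 1. Put $\bar y_i:=w_i^\top z_0$ for $i\in S\cup\{j\}$ and $\bar y_i:=\|z_0\|+1$ otherwise. Inequality $j$ follows from those in $S$, and it is active at a point of $K(\bar y)$ exactly when they all are. The remaining inequalities are strict at $z_0$. Hence inequality $j$ touches $K(\bar y)$ in a face of codimension $q$.

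The probability $F(\tau\bar y)$ tends to $1$ as $\tau\to\infty$ and to a limit at most $1/2$ as $\tau\downarrow0$. We may therefore rescale $\bar y$ so that $F(\bar y)=p$. Let $b$ be minus the $j$-th unit vector. Then $\pi(u)=0$ for $u\le0$, while Lemmas 12 and 13 below give $0<\pi(u)\le Cu^q$ for small $u>0$. The claims follow from Proposition 4 and Theorems 1 and 3. ∎

For example, take $m\ge3$ independent Gaussian variables, with a bound on each variable and on their sum. Coming within distance $\varepsilon$ of $X^*$ can then require order $\varepsilon^{-(m-2)}$ serious steps.

The same exponent governs perturbations of the problem, whichever algorithm is used.

**Corollary 6 (Stability).** *In the setting of Theorem 1, let $\sup_X|\tilde\varphi-\varphi|\le\varepsilon$ with $\varepsilon$ small. Every solution of (P) with $\tilde\varphi$ in place of $\varphi$ lies within $C\varepsilon^{1/q}$ of $X^*$. On the instances of Theorem 5, the exponent $1/q$ cannot be increased, even for perturbations of the law of size $\varepsilon$ in total variation.*

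*Proof.* By Lemma 10 iii), some point with $\varphi\ge p+\varepsilon$ costs at most $c^*+C\varepsilon$. A perturbed solution thus has error $O(\varepsilon)$, and (1) applies.

For sharpness, fix a small $u>0$ and move the mass of the cap $K(\bar y)\cap\{w_j^\top z>\bar y_j-u\}$ to a small ball around the origin. This mass is $O(u^q)$, and $(0,u)$ becomes feasible. Every point with $t<0$ remains infeasible, because its polyhedron lies in $K(\bar y)$ and omits a part of positive mass. So $(0,u)$ is a perturbed solution, at distance $u$ from $X^*$. ∎

### 4.3 Uniform law

Let $\bar K=K(\bar y)\subset\mathbb B$ be a polytope described by its facets. Suppose that it contains the origin in its interior and has exactly one point $z_0$ on the unit sphere. Choose a unit vector $\omega\perp z_0$ and put $b:=W\omega$, so that $K(\bar y+ub)=\bar K+u\omega$.

When $z\in\bar K$ is written as a convex combination of vertices, those other than $z_0$ receive total weight at least $\|z-z_0\|/2$. Hence

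$$1-2\|z-z_0\|\le\|z\|^2\le1-\kappa\|z-z_0\|.$$

Since $\omega^\top z=\omega^\top(z-z_0)$, it follows for small $|u|$ and all $z\in\bar K$ that

$$u^2-4\|z-z_0\|\le\|z+u\omega\|^2-1\le u^2-\kappa\|z-z_0\|. \tag{5}$$

Such polytopes can fill any fraction in $(0,1)$ of the volume of $\mathbb B$. Indeed, let $Q$ be a polytope in the open ball that nearly fills it and has the origin in its interior. Take the convex hull of $z_0$ and $\tau Q$, and vary $\tau\in(0,1]$.

**Theorem 7.** *Let $m\ge2$, $p\in(0,1)$, and let $\xi$ be uniform on $\mathbb B$. Some instance (2) has a unique solution, and its slow runs satisfy (4) with $q=2m$.*

*Proof.* Choose $\bar K$ as above with probability $p$. Then $\pi(u)$ is the relative volume of $(\bar K+u\omega)\setminus\mathbb B$. By (5), the points of $\bar K$ that leave the ball include those at distance less than $u^2/4$ from $z_0$, and all lie within $Cu^2$ of $z_0$. Thus $\pi(u)=\Theta(u^{2m})$. Apply Proposition 4 and Theorem 2. ∎

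The box $[-a,m^{-1/2}]^m$ with $0<a<m^{-1/2}$ is one admissible polytope. At the corresponding level $p$, the stacked matrix of the hydro-valley model in [5] therefore gives exponent $2m$ under the uniform law, against $2$ under a Gaussian law.

### 4.4 Log-concave laws

**Theorem 8.** *Let $m\ge2$, $p\in(0,1)$, and $a_\nu\downarrow0$. There is an instance (2), with a positive log-concave spherical density and a unique solution $x^*$, whose slow runs satisfy $\|\hat x^\nu-x^*\|\ge a_\nu$ for all large $\nu$. For $a_\nu=1/\log(\nu+2)$, their error is not $O(\nu^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* We may assume that $(a_\nu)$ is strictly decreasing. Choose $\varrho$ with $\varrho(0)=\varrho'(0)=0$, such that $\varrho'$ is continuous and strictly increasing and $\varrho'(4a_\nu)\le1/\nu$ for $\nu\ge1$. Set $\Upsilon(\tau):=0$ for $\tau\le0$ and

$$\Upsilon(\tau):=\int_0^\tau\varrho(\sqrt{\tau'})^2\,d\tau'+R\,[\tau-\tau_0]_+^2\qquad(\tau>0).$$

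The density $f(z)\propto\exp(-\Upsilon(\|z\|^2-1))$ is log-concave and constant on $\mathbb B$. For $\tau_0>0$ small and $R$ large, $\mathbb P(\xi\in\mathbb B)>p$. Choose $\bar K$ and $b$ as in Section 4.3, with $\mathbb P(\xi\in\bar K)=p$. By (5),

$$0<\pi(u)\le\Upsilon(u^2)\le\varrho(|u|)^2\qquad\text{for small }u\ne0 .$$

So $x^*=0$ is the only solution and Proposition 4 applies. If $u_\nu\le a_\nu$, then $\varrho(4u_\nu)\le4u_\nu/\nu$, which contradicts (3) for large $\nu$.

Finally, suppose the error were $O(\nu^{-1-\varepsilon})$. Summing the length estimate (11) below over dyadic blocks would give $\|\hat x^\nu-x^*\|=O(\nu^{-\varepsilon/2})$, contradicting the logarithmic lower bound. ∎

## 5 Conclusion

Under Assumption 1, with exact evaluations and a sufficiently large penalty, the guarantees of [5] improve to convergence of the whole sequence to a global solution for Gaussian, Student-$t$, and uniform uncertainty. For the first two families, linear convergence is assured exactly when the contact rank is at most two. Otherwise, a redundant inequality touching a face of high codimension can force a polynomial rate, which we have determined. A plateau in the density is a second obstruction. It doubles the worst exponent for the uniform law and rules out any rate for the iterates over the log-concave class.

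## Appendix A Preliminary results

We use three classical results.

**Borell's theorem [4].** Let $g\ge0$ be integrable on $\mathbb R^m$, with $g^{-1/(m+\alpha)}$ convex as a function into $(0,\infty]$. Put $\Phi(y):=\int_{K(y)}g$. On the set where $\Phi>0$, the function $\Phi^{-1/\alpha}$ is convex if $\alpha>0$, and $\Phi$ is quasi-concave if $\alpha=0$. For $\alpha>0$, every one-dimensional marginal $g_1$ has $g_1^{-1/(1+\alpha)}$ convex. The uniform density satisfies the hypothesis for every $\alpha>0$.

**Hoffman's bound [9].** If $\{x:Ax\le a\}$ is nonempty, its distance from any $x$ is at most $C_A\|[Ax-a]_+\|$, where $C_A$ depends only on $A$.

**Diskant's inequality [6], [13, Section 7.2].** Let $A,\bar A\subset\mathbb R^m$ be convex bodies with interior points. Let $V_1=V(A,\dots,A,\bar A)$ be their mixed volume, and let $\lambda$ be the largest number such that $A$ contains a translate of $\lambda\bar A$. Then

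$$\Big(V_1^{\frac1{m-1}}-\lambda\operatorname{vol}(\bar A)^{\frac1{m-1}}\Big)^m\le V_1^{\frac m{m-1}}-\operatorname{vol}(A)\operatorname{vol}(\bar A)^{\frac1{m-1}}. \tag{6}$$

In A.3, integrability forces $U$ to grow at least linearly. Hence $f(z)\le C(1+\|z\|)^{-m-\alpha}$, and the projection of $\xi$ onto any subspace has a bounded density.

**Lemma 9 (Smoothness).** *Under A.2 and A.3, $F$ is locally $C^{1,1}$ on $Y$, and each $f_j$ is positive and locally Lipschitz on the corresponding interval. Thus Assumption 1 implies the standing assumptions of [5].*

*Proof.* The claim on $f_j$ follows from Borell's theorem. Consider

$$\Gamma_j(y):=\int_{w_j^\perp}f(y_jw_j+z)\,\mathbf 1\{w_i^\top z\le y_i-y_jw_i^\top w_j\ \text{ for all }i\ne j\}\,dz .$$

A row $w_i=-w_j$ imposes no restriction here, since $y>0$. When $y$ moves to a nearby $y'$, every other row changes the indicator on a slab of width $O(\|y-y'\|)$. By the decay of $f$, these slabs contribute $O(\|y-y'\|)$. The factor $f(y_jw_j+z)$ is monotone in $y_j>0$, so its change contributes at most $|f_j(y_j)-f_j(y_j')|$. Hence $\Gamma_j$ is locally Lipschitz, and Fubini's theorem gives $\partial_jF=\Gamma_j$. ∎

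**Lemma 10 (Slater estimates).** *Under Assumption 1, there is $\sigma>0$ such that, for all $x\in X$:*

*i) $\nabla\varphi(x)^\top(x'-x)\ge-C[\varphi(x)-p]_+$ for every feasible $x'$;*

*ii) $\nabla\varphi(x)^\top(x^s-x)\ge\sigma$ if $\varphi(x)\le p+\sigma$;*

*iii) for $0\le\varepsilon\le\sigma$, some $x'\in X$ satisfies $\varphi(x')\ge p+\varepsilon$ and $\|x'-x\|\le C[p+\varepsilon-\varphi(x)]_+$.*

*Proof.* On $X$, the function $\varphi$ is bounded away from zero and $\varphi^{-1/\alpha}$ is convex. The gradient inequality reads

$$\nabla\varphi(x)^\top(x'-x)\ge\alpha\varphi(x)\big[1-(\varphi(x)/\varphi(x'))^{1/\alpha}\big].$$

This gives i) and ii) for a sufficiently small $\sigma<\varphi(x^s)-p$. For iii), assume $\varphi(x)<p+\varepsilon$ and move from $x$ toward $x^s$ by the fraction

$$\frac{\varphi(x)^{-1/\alpha}-(p+\varepsilon)^{-1/\alpha}}{\varphi(x)^{-1/\alpha}-\varphi(x^s)^{-1/\alpha}}. \qquad ∎$$

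## Appendix B Error bounds

Let $P:=\{x\in X:c^\top x\le c^*\}$, so that $X^*=\{x\in P:\varphi(x)\ge p\}$.

**Lemma 11 (Reduction).** *For $q\ge1$, if (1) holds on $P$, it holds on $X$. If $\max_P\varphi>p$, it holds for every $q\ge1$.*

*Proof.* By Hoffman's bound, each $x\in X$ lies within $C\operatorname{err}(x)$ of a point of $P$, whose error is then at most $C\operatorname{err}(x)$. Since the error is bounded, the first claim follows. The second follows from Lemma 10 iii), applied with $P$ in place of $X$. ∎

We may therefore assume that $\max_P\varphi=p$, so that $X^*$ is the set of maximizers of $\varphi$ on $P$.

For the next two lemmas, the law is peaked, $\bar y>0$ is fixed, and $\bar K:=K(\bar y)$. If the hyperplane $\{w_j^\top z=\bar y_j\}$ meets $\bar K$, let $k_j$ be the codimension of the intersection. Put $I:=\{j:k_j=1\}$ and $J:=\{j:k_j\ge2\}$. By A.2, the indices in $I$ correspond bijectively to the facets of $\bar K$.

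**Lemma 12 (Contacts).** *For $j\in J$, we have $k_j\le\operatorname{cr}(W)$ and*

$$\mathbb P(\xi\in\bar K,\ w_j^\top\xi>\bar y_j-u)\le Cu^{k_j}\qquad(u>0).$$

*Proof.* Let $S\subset I$ index the facets containing the face exposed by $w_j$. The normal cone of this face is generated by the rows in $S$, has dimension $k_j$, and contains $w_j$ in its relative interior. So $w_j$ is a strictly positive combination of these rows. Any point $z_0$ of the face has $w_i^\top z_0=\bar y_i>0$ for $i\in S$. Hence $k_j\le\operatorname{cr}(W)$.

By Hoffman's bound, the cap lies within distance $Cu$ of the face. The estimate follows because the projection of $\xi$ onto the $k_j$-dimensional normal space has a bounded density. ∎

The next lemma is the main step. Quadratic growth in the facet thresholds is obtained by applying Borell's theorem to a perturbed density.

**Lemma 13 (Local growth).** *If $y$ is close to $\bar y$ and $\nabla F(\bar y)^\top(y-\bar y)\le0$, then*

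$$F(\bar y)-F(y)\ge\kappa\Big(\|y_I-\bar y_I\|^2+\sum_{j\in J}[\bar y_j-y_j]_+^{k_j}\Big). \tag{7}$$

*Proof.* Let $F_I$ be the probability function of the rows in $I$ alone. Since $F_I\ge F$ with equality at $\bar y$, the two functions have the same gradient there. This gradient is nonzero by the formula in Lemma 9.

*Facets.* Put $a:=1+\alpha/m$ and $V(z):=f(z)^{-1/m}=U(\|z\|)^a$. On a compact interval in $(0,\infty)$, the right derivative $aU^{a-1}U'$ is positive and has difference quotients bounded below by a positive constant. So $U(t)^a-\kappa t^2$ is convex and nondecreasing there. Hence the convex function $V$ is strongly convex on every closed ball avoiding the origin.

For each $i\in I$, choose a small closed ball $B_i$ centered in the relative interior of facet $i$. We take these balls disjoint and away from the origin, with the other inequalities of $I$ strict on $B_i$. Let $\psi_i\ge0$ be smooth, supported in the interior of $B_i$, and positive at its center. For a small fixed $\varepsilon>0$, the function

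$$\tilde V(z):=V(z)-\varepsilon\sum_{i\in I}(w_i^\top z-\bar y_i)\psi_i(z)$$

is positive and locally convex, hence convex. Define $\tilde F_I$ like $F_I$, with $\tilde f:=\tilde V^{-m}$ in place of $f$. By Borell's theorem, $\tilde F_I$ is quasi-concave. For $y$ near $\bar y$,

$$\tilde F_I(y)=F_I(y)+\sum_{i\in I}\Psi_i(y_i),\qquad\Psi_i(t):=\int_{B_i\cap\{w_i^\top z\le t\}}(\tilde f-f).$$

On $B_i$, the difference $\tilde f-f$ equals $(w_i^\top z-\bar y_i)\psi_i(z)$ times a factor lying between two positive constants. Therefore, for $t$ near $\bar y_i$,

$$\kappa(t-\bar y_i)^2\le\Psi_i(t)-\Psi_i(\bar y_i)\le C(t-\bar y_i)^2 .$$

In particular, $\nabla\tilde F_I(\bar y)=\nabla F(\bar y)$.

We claim that $\tilde F_I(y)\le\tilde F_I(\bar y)$. Otherwise, continuity would give a point $y'$ with $\tilde F_I(y')>\tilde F_I(\bar y)$ and $\nabla F(\bar y)^\top(y'-\bar y)<0$. This contradicts quasi-concavity on $[\bar y,y']$. Consequently,

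$$F(\bar y)-F_I(y)\ge\kappa\|y_I-\bar y_I\|^2. \tag{8}$$

*Contacts.* Let $j\in J$ with $u:=\bar y_j-y_j>0$. Put $\tau:=u/(2\bar y_j)$ and $b_0:=\frac12\min_i\bar y_i$. If $\|y_I-\bar y_I\|>\tau b_0$, then $u^{k_j}\le C\|y_I-\bar y_I\|^2$, and (8) already controls this term.

Otherwise, fix a ball $Q$ of dimension $m-k_j$ in the face exposed by $w_j$. Every $z\in(1-\tau)Q+\tau b_0\mathbb B$ satisfies

$$w_i^\top z\le\bar y_i-\tau b_0\le y_i\quad(i\in I),\qquad w_j^\top z>\bar y_j-2\tau\bar y_j=y_j .$$

This set has volume at least $\kappa\tau^{k_j}$ and lies in a fixed bounded region, on which $f$ is bounded below. Hence $F_I(y)-F(y)\ge\kappa u^{k_j}$. Together with (8), this proves (7). ∎

### B.1 Proof of Theorem 1

*Proof.* We combine (7) with Hoffman's bound, in the manner of Luo and Tseng [11]. Fix $\bar x\in X^*$, put $\bar y:=y(\bar x)$, and let $T$ be the tangent cone of $P$ at $\bar x$. For $2\le k\le m$, define

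$$T_k:=\{\zeta\in T:\ (H\zeta)_I=0,\ \ (H\zeta)_j\ge0\text{ for all }j\in J\text{ with }k_j\le k\}.$$

Since $\bar x$ maximizes $\varphi$ on $P$, inequality (7) applies to $y(x)$ for all $x\in P$ near $\bar x$. It shows that every nearby solution lies in $\bar x+T_m$. Conversely, a nearby $x\in\bar x+T_m$ has $K(y(x))\supset\bar K$ and is a solution. Thus $X^*$ and $\bar x+T_m$ coincide near $\bar x$.

Let $q(\bar x)$ be the least $k\ge2$ with $T_k=T_m$. By Lemma 12, $q(\bar x)\le\max\{2,\operatorname{cr}(W)\}$. Hoffman's bound for $T_{q(\bar x)}$ and (7) give

$$\operatorname{dist}(x,X^*)\le C\,G(x)^{1/q(\bar x)}\qquad\text{for }x\in P\text{ near }\bar x .$$

Put $q:=\max_{\bar x\in X^*}q(\bar x)$. Finitely many of these open neighborhoods cover $X^*$, and $G$ is bounded away from zero on the rest of $P$. This proves (1).

Suppose that $q=q(\bar x)\ge3$. Choose $\zeta\in T_{q-1}$ with $\operatorname{dist}(\zeta,T_m)=2$. For small $u>0$, the point $x=\bar x+u\zeta$ lies in $P$ at distance $2u$ from $X^*$. The set $\bar K\setminus K(y(x))$ is a union of caps of depth $O(u)$ with $k_j\ge q$, so $G(x)\le Cu^q$ by Lemma 12. Lemma 10 iii) gives a feasible point within $Cu^q$ of $x$, and this point has the required properties. ∎

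### B.2 Proof of Theorem 2

*Proof.* Normalize volume so that $\operatorname{vol}(\mathbb B)=1$. Fix $\bar x\in X^*$, let $x\in P$, and put $\varepsilon:=G(x)$, which we may assume small. Set

$$A:=K(y(x))\cap\mathbb B,\qquad\bar A:=K(y(\bar x))\cap\mathbb B .$$

For $\tau\in[0,1]$, the body $(1-\tau)A+\tau\bar A$ has volume at least $p-\varepsilon$ by the Brunn–Minkowski inequality. Its volume is at most $p$, since it lies in $K(y((1-\tau)x+\tau\bar x))\cap\mathbb B$. This volume is a polynomial in $\tau$ of degree at most $m$. By Markov's inequality for polynomials, its derivative at zero, $m(V_1-\operatorname{vol}A)$, is $O(\varepsilon)$. So $V_1=p+O(\varepsilon)$, and (6) gives $\lambda\ge1-C\eta$ with $\eta:=\varepsilon^{1/m}$. Hence some $a\in\mathbb B$ satisfies

$$a+\bar A\subset A+C\eta\,\mathbb B. \tag{9}$$

Define $\bar h_j:=\max_{z\in\bar A}w_j^\top z$ and

$$N(a'):=\max_{z\in\bar A}\|a'+z\|^2-1,\qquad\Pi:=\{(x',a'):\ x'\in P,\ \bar h+Wa'\le y(x')\}.$$

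If $(x',a')\in\Pi$ and $N(a')\le0$, then $K(y(x'))\cap\mathbb B$ contains $a'+\bar A$, so $x'\in X^*$. The pair $(\bar x,0)$ has both properties.

By (9) and Hoffman's bound, some $(x_1,a_1)\in\Pi$ lies within $C\eta$ of $(x,a)$ and has $N(a_1)\le C\eta$. If $N(a_1)\le0$, we are done. Otherwise, note that $N-\|\cdot\|^2$ is convex and $N(0)\le0$, so

$$N((1-\tau)a_1)\le(1-\tau)\big(N(a_1)-\tau\|a_1\|^2\big)\qquad(0\le\tau\le1).$$

Take $\tau:=\min\{1,N(a_1)/\|a_1\|^2\}$ and $a_2:=(1-\tau)a_1$. Then $N(a_2)\le0$ and $\|a_2-a_1\|\le N(a_1)^{1/2}$. The section $\{x':(x',a_2)\in\Pi\}$ is nonempty by convexity, and it is contained in $X^*$. By Hoffman's bound, it has a point within $C\|a_2-a_1\|$ of $x_1$. Therefore $\operatorname{dist}(x,X^*)\le C\eta^{1/2}=C\varepsilon^{1/(2m)}$. ∎

## Appendix C Convergence analysis

By Lemma 10 iii), there is $r_1\ge0$ with $c^\top x\ge c^*-r_1[G(x)]_+$ on $X$. Define

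$$\theta_0:=\frac{\sigma}{2(\sigma+\|c\|\operatorname{diam}X)},\qquad r_0:=\max\{r_1+1,\ 1/\theta_0\}.$$

Let $E(x):=c^\top x-c^*+r[G(x)]_+$, where we set $r:=r_0$ for the Proximal and Feasible methods. Then $\operatorname{err}\le E\le r\operatorname{err}$ on $X$. Write $E_\nu:=E(\hat x^\nu)$.

A serious step is called *ordinary* unless it is a Proximal step from an infeasible center. Once a Proximal center is feasible, the acceptance test keeps all later centers feasible.

**Lemma 14 (Serious steps).** *Consider a serious step from $\hat x$ to $x^+=\hat x+s$, and put $\Delta:=E(\hat x)-E(x^+)$. There is $\varepsilon_0>0$, independent of the run, such that:*

*i) an ordinary step satisfies $\|s\|^2\le C\Delta$;*

*ii) if $\|s\|\le\varepsilon_0$, then some $\theta\in[\theta_0,1]$ satisfies*

$$\big(\theta c-(1-\theta)\nabla\varphi(x^+)\big)^\top(x'-x^+)\ge-C\|s\|\,\|x'-x^+\|\quad\text{for all }x'\in X; \tag{10}$$

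*iii) if the step is ordinary and $\|s\|\le\varepsilon_0$, then $G(x^+)\le C\Delta$, and $|G(x^+)|\le C\Delta$ when $\theta<1$.*

*Proof.* Item i) follows from the acceptance test for the Proximal and Penalty methods, and from the decrease of the master objective for the Feasible method.

By Lemma 9 and [5, Lemma 6], uniformly over centers and trial points,

$$|G(x^+)-M_\nu(x^+)|\le C\|s\|^2,\qquad\|\nabla G(x^+)-\nabla M_\nu(x^+)\|\le C\|s\|.$$

The first estimate shows that each method accepts its trial once $\mu$ exceeds a fixed constant. Hence $\mu$ is uniformly bounded. Normalize the multipliers in the master stationarity condition so that $c$ has weight $\theta$ and $\nabla M_\nu(x^+)$ has weight $1-\theta$. The second estimate then gives (10) with $\theta\in[0,1]$.

Suppose that $\theta<1$. Complementarity gives, for the Feasible, Penalty, and Proximal methods respectively,

$$M_\nu(x^+)=-\tfrac\mu2\|s\|^2,\qquad M_\nu(x^+)\ge0,\qquad M_\nu(x^+)\ge c^\top s-\rho[G(\hat x)]_+ .$$

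For an ordinary step, this implies both $G(x^+)\ge-C\Delta$ and $G(x^+)\ge-C\|s\|$. The latter also holds when $\hat x$ is infeasible, because $G$ is Lipschitz. For small $\|s\|$, Lemma 10 ii) and (10) with $x'=x^s$ now give

$$(1-\theta)\sigma\le\theta\|c\|\operatorname{diam}X+\sigma/2 .$$

Thus $\theta\ge\theta_0$.

It remains to bound $G(x^+)$ from above. Ordinary Feasible and Proximal steps end at feasible points. For the Penalty method, $M_\nu(x^+)>0$ would force $\theta=1/(1+r)<\theta_0$. Hence $M_\nu(x^+)\le0$ and $G(x^+)\le C\|s\|^2\le C\Delta$. ∎

For a block of ordinary steps, item i) and the Cauchy–Schwarz inequality give

$$\sum_{\iota=\nu}^{\nu'-1}\|\hat x^{\iota+1}-\hat x^\iota\|\le C\sqrt{(\nu'-\nu)E_\nu}. \tag{11}$$

### C.1 Proof of Theorem 3

*Proof.* Suppose first that all steps are ordinary, after discarding finitely many if necessary. Apply (10) at the solution nearest to $\hat x^{\nu+1}$. With Lemma 10 i) and Lemma 14, this gives

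$$E_{\nu+1}\le C\sqrt{E_\nu-E_{\nu+1}}\ \operatorname{dist}(\hat x^{\nu+1},X^*)+C(E_\nu-E_{\nu+1}).$$

The inequality also holds when $\|s\|>\varepsilon_0$, because then $E_\nu-E_{\nu+1}\ge\kappa$ and $E$ is bounded. Using (1), we obtain

$$E_{\nu+1}^{1+\chi}\le C(E_\nu-E_{\nu+1}),\qquad\chi:=1-2/q .$$

Without (1), boundedness of $X$ gives the same inequality with $\chi=1$.

We solve this recursion as in [1]. For $\chi=0$, it gives geometric decay. For $\chi>0$ and $E_{\nu+1}>0$, it gives $E_{\nu+1}^{-\chi}-E_\nu^{-\chi}\ge\kappa$. Indeed, this follows from the mean value theorem if $E_{\nu+1}\ge E_\nu/2$, and from boundedness of $E$ otherwise. Thus $E_\nu=O(\nu^{-1/\chi})$. Under (1), sum (11) over dyadic blocks, or over single steps if $q=2$. This proves convergence of the centers at the stated rate.

The remaining case is a Proximal run whose centers are all infeasible. We show that it converges linearly. The positive values $G(\hat x^\nu)$ decrease by at least $\frac\gamma2\|s\|^2$ per step, so $s\to0$. Eventually $\theta\ge\theta_0>0$, and the objective piece of the master problem is active. Hence

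$$c^\top s\ge M_\nu(x^+)\ge G(x^+)-C\|s\|^2 .$$

It follows that $G(\hat x^\nu)\to0$. For a large constant $R$, the function $\Lambda(x):=RG(x)-(c^\top x-c^*)$ eventually satisfies

$$\Lambda(\hat x)-\Lambda(x^+)\ge G(x^+)+\|s\|^2. \tag{12}$$

By the definition of $r_1$, (10), and Lemma 10 i),

$$-r_1G(x^+)\le c^\top x^+-c^*\le C\|s\|.$$

So $\Lambda(\hat x^\nu)$ eventually decreases to zero. At these centers, $0\le\Lambda\le(R+r_1)G$ and $\operatorname{err}\le(R+1)G$. By (12), the values of $\Lambda$, the errors, and the step lengths decay geometrically. This completes items i) and ii).

For item iii), start at the point supplied by Theorem 1 with $u=\kappa_0\nu^{-1/(q-2)}$. By (11), if $\kappa_0>0$ is small enough,

$$\|\hat x^\nu-\hat x^0\|\le C\sqrt{\nu u^q}\le u/2 .$$

Thus $\operatorname{dist}(\hat x^\nu,X^*)\ge u/2$, and (1) gives the claim. ∎

## Appendix D Proof of Proposition 4

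*Proof.* The hypotheses give $c^*=0$ and $X^*\cap\{u\ge0\}=\{0\}$. In particular, $\operatorname{dist}((t,u),X^*)\ge u$. Since $\partial_t\varphi\ge\kappa$ on $X$, we have $|t|\le C(|G(t,u)|+\pi(u))$, and therefore

$$E(t,u)\le C\big(|G(t,u)|+\varrho(u)^2\big)\qquad(u\ge0). \tag{13}$$

We start in the set

$$\{(t,u)\in X:\ 0<u<\bar u,\ \ p<\varphi(t,u)<p+\varrho(u)^2\},$$

which is nonempty and open for small $\bar u$. By (13), $E_0\le C\varrho(u_0)^2$. The sequence $(E_\nu)$ is nonincreasing. As $\bar u\to0$, all steps thus become uniformly short, and all centers with $u_\nu\ge0$ become uniformly close to the origin.

Suppose that $u_{\nu+1}>0$. Then $\hat x^{\nu+1}$ is interior to $X$, and (10) excludes $\theta=1$ because the step is short. Lemma 14 iii) and (13) give

$$E_{\nu+1}\le C\big(E_\nu-E_{\nu+1}+\varrho(u_{\nu+1})^2\big).$$

Hence, for some $\vartheta<1$ independent of $\bar u$,

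$$E_{\nu+1}\le\vartheta E_\nu+\varrho(u_{\nu+1})^2. \tag{14}$$

Fix $A\ge2/(1-\vartheta)$, independent of $\bar u$, with $E_0\le A\varrho(u_0)^2$. We prove by induction that

$$u_\nu>0,\qquad E_\nu\le A\varrho(u_\nu)^2 .$$

If this holds at $\nu$, Lemma 14 i) gives $|u_{\nu+1}-u_\nu|\le C\sqrt A\,\varrho(u_\nu)$. Since $\varrho(0)=0$ and $\varrho'$ is arbitrarily small near zero, a sufficiently small $\bar u$ ensures

$$u_{\nu+1}\ge u_\nu/2,\qquad\vartheta\,\varrho(u_\nu)^2\le\tfrac{1+\vartheta}2\,\varrho(u_{\nu+1})^2 .$$

Then (14) gives $E_{\nu+1}\le\big(\frac{1+\vartheta}2A+1\big)\varrho(u_{\nu+1})^2\le A\varrho(u_{\nu+1})^2$, which closes the induction.

Finally, suppose that $u_\nu\le u_0/2$. Let $\iota<\nu$ be the last index with $u_\iota\ge2u_\nu$. Then $u_\iota\le2u_{\iota+1}<4u_\nu$, and (11) yields

$$u_\nu\le u_\iota-u_\nu\le C\sqrt{\nu E_\iota}\le C\sqrt\nu\,\varrho(4u_\nu). \qquad ∎$$
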